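\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\zr}[1]{\langle #1\rangle}
\DeclareMathOperator{\turn}{turn}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Edge Memory Gives a Tight Quadratic Advantage\\ in Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Graph Neural Networks keep a hidden state on each edge and update it from the two endpoints. We determine how much these states can help. One Gated-GIN of constant dimension, run for $K$ layers on numbers of $O(\log n)$ bits, solves a task on $n$-node graphs for which every network with node states only needs depth times width $\Omega(K^2\log n)$. This holds for $K$ up to a fixed power of $n$, without edge attributes, and against networks with identifiers, randomness, arbitrary aggregation and global attention. The bound is optimal up to a constant factor. Its proof also gives a communication-space tradeoff for a function with one output bit.
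\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) \cite{nn4g,scarselli} normally passes one vector per node from each layer to the next. Several architectures also pass one vector per edge, which they update from its previous value and from the states of its endpoints \cite{battaglia,mesh}. The Gated-GIN of Errica, Bacciu and Micheli \cite{ebm} is of this kind. Those authors show that it is strictly more general than the Graph Isomorphism Network (GIN) \cite{gin} and the Gated Graph Neural Network (GG-NN) \cite{ggnn}, on the grounds that these two models ignore edge attributes. However, a network can read edge attributes without keeping any edge state. This leaves open whether the \emph{history} stored on the edges is of any use.

This work answers the question in terms of capacity, that is, depth times width in bits \cite{loukas}. The edge states of a network with $K$ layers can always be removed by making the nodes $K$ times wider. We prove that, in the worst case, this factor $K$ in capacity is unavoidable. There is a task that Gated-GIN solves with $K$ layers of width $O(\log n)$, whereas a network without edge states needs width $\Omega(K\log n)$ at depth $O(K)$, and depth $\Omega(K^2)$ at width $O(\log n)$. The lower bound is unconditional, and it remains true when every node sees the states of all the others. It rests on a new bound for two parties who cannot remember their past messages.

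\section{Related Works}

When memory is not restricted, node states already attain the full power of message passing \cite{rohatgi,repetition}. Lower bounds on capacity were introduced by Loukas \cite{loukas}, who derives them from the number of bits that must cross a cut of the graph. The closest work to ours is that of Rohatgi et al.\ \cite{rohatgi}. They obtain polynomial separations between node and edge embeddings in a different model, where an edge directly reads \emph{all the edges adjacent to it} and can thus bypass a hub node. The edge-based networks of \cite{barcelo} also let edges read other edges. A Gated-GIN edge reads only its endpoints, so its state can be recomputed from the sequence of node states. Hence, any argument that only counts the bits emitted by the nodes limits Gated-GIN as well, and it cannot give the separation we seek.

What is needed is a bound on communication with limited memory \cite{bty,klauck,brody,memento}. The tradeoffs of \cite{bty,klauck} cut a computation into slices and count the outputs produced in each slice. This does not help when all outputs fit in memory, as they do in node classification.

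Our proof borrows four ideas. The task is a variant of pointer chasing \cite{nw}. Its addresses form a tree code in the sense of Schulman \cite{schulman}. We shorten a computation by guessing some of its intermediate configurations, a classical device \cite{nepo,borodin}, and we choose them as Alwen, Blocki and Pietrzak \cite{abp} do in their pebbling bound for depth-robust graphs. Finally, we use the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}, which Mao, Yang and Zhang \cite{myz} applied to ordinary pointer chasing. The main new step is Lemma~\ref{lem:trace}: with tree-coded addresses, a protocol with few turns can trace the pointers only by making linearly many lucky predictions.

\section{Model}

This section fixes the notation, the two classes of networks to be compared, and the task that separates them.

\paragraph{Notation}
Graphs are undirected, and each edge is treated as two opposite arcs. A node $v$ has features $x_v$ and neighborhood $\mathcal N(v)$, and an arc $(u,v)$ may have an attribute $a_{uv}$. We write $[s]=\{1,\dots,s\}$, $\zr{s}=\{0,\dots,s-1\}$ and $(x)_+=\max(x,0)$. The symbol $\odot$ is the entrywise product, and logarithms are in base 2. Multilayer perceptrons (MLPs) have ReLU hidden units and an affine output layer.

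\subsection{Definition}

\paragraph{Gated-GIN}
We use the weight-sharing version of the model in \cite{ebm}. It starts from $h_v^0=\phi_V^0(x_v)$ and $h_{uv}^0=\phi_E^0(a_{uv})$, the latter being a constant if there are no attributes. Layer $k$ computes
\begin{align*}
g_v^k&=\textstyle\sum_{u\in\mathcal N(v)}h_u^{k-1}\odot h_{uv}^{k-1},\\
h_v^k&=(1-z_v^k)\odot h_v^{k-1}+z_v^k\odot\phi_V\big((1+\epsilon)h_v^{k-1}\odot r_v^k+g_v^k\big),\\
h_{uv}^k&=(1-z_{uv}^k)\odot h_{uv}^{k-1}+z_{uv}^k\odot\phi_E\big([h_{uv}^{k-1}\odot r_{uv}^k,h_u^{k-1},h_v^{k-1}]\big).
\end{align*}
Each $\phi$ is an MLP. The gates $z$ and $r$ are logistic sigmoids of affine functions, whose argument is $[(1+\epsilon)h_v^{k-1},g_v^k]$ for a node and $[h_{uv}^{k-1},h_u^{k-1},h_v^{k-1}]$ for an arc.

\paragraph{Node-state networks}
A \emph{node-state network} on a given set of nodes has any number $L$ of layers, with widths $w_1,\dots,w_L$. The state of $v$ at layer $k$ is a string of $w_k$ bits. It is an arbitrary function, chosen separately for each $v$ and $k$, of
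\begin{itemize}
\item the states of all nodes at layer $k-1$, if $k>1$;
\item the list of edges incident to $v$, with their attributes;
\item the features of all nodes and a shared random string.
\end{itemize}
The prediction at a node is an arbitrary function of the features, the random string, and the states of all nodes at all layers. The \emph{capacity} of the network is $w_1+\dots+w_L$.

At finite precision, this class contains GIN, GG-NN, and every message-passing network whose messages depend on both endpoint states and on the edge attribute. It also contains transformers with one token per node and attention biased by the edges. Identifiers, random features and readouts over all layers are allowed. Values carried by skip connections between hidden layers count towards the width.

\paragraph{Chained lookups}
Let $T$ be a positive multiple of 4, let $b\ge200\log T$ and $m\ge1$ be integers, and put $q=2^b$ and $N=Tq^9$. Given coefficients $\alpha_{ij}\in[q^8]$ for $1\le j<i\le T$, the \emph{addresses} of a sequence $\ell\in\zr q^T$ are
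\[
A_i(\ell)=\sum_{j<i}\alpha_{ij}\ell_j\in\zr N,\qquad i\in[T].
\]
A \emph{cell} is a triple $(\lambda,i,a)\in[m]\times[T]\times\zr N$, made of a \emph{lane}, a \emph{step} and an address. An \emph{input} $f$ gives each cell a value in $\zr q$. The \emph{chain} of lane $\lambda$ is the unique sequence $\ell$ such that
\[
\ell_i=f(\lambda,i,A_i(\ell))\qquad\text{for all }i\in[T].
\]
We say that the chain \emph{reads} the cell $(\lambda,i,A_i(\ell))$ at step $i$. The \emph{class} of the lane is $\ell_T\bmod2$.

\paragraph{Graph of an input}
The graph $G_f$ has no edge attributes, and its nodes are of three kinds.
\begin{itemize}
\item Each lane $\lambda$ has two adjacent \emph{target nodes} $v_{\lambda,0}$ and $v_{\lambda,1}$.
\item There is a \emph{table node} for each $(i,a,c)\in[T]\times\zr N\times\zr q$. It is adjacent to $v_{\lambda,\,i\bmod2}$ exactly when $f(\lambda,i,a)=c$.
\item There is a \emph{coefficient node} $(i,j)$ for each $1\le j<i\le T$. It is adjacent to all target nodes.
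\end{itemize}
Every node has seven features $(N,\iota,\gamma,\eta,\beta,\tau,\tau')$. The first is the number $N$. The others are zero, with the following exceptions:
\begin{align*}
\text{target node: }&\ \iota=1;\\
\text{table node }(i,a,c)\text{: }&\ \beta=a,\quad \tau=(5i-3)N,\quad \eta=c\ \ (\eta=c\bmod 2\text{ if }i=T);\\
\text{coefficient node }(i,j)\text{: }&\ \gamma=\alpha_{ij},\quad \tau=(5i-5)N,\quad \tau'=(5j-1)N.
\end{align*}
Thus only the edges depend on $f$. The task is to label each target node with the class of its lane.

\section{Theoretical Analysis}

We begin with the cost of removing edge states. The simulation is the natural one: a version without memory bounds appears in \cite{rohatgi}, and the idea of letting a layer read all the previous ones goes back to \cite{nn4g}.

\begin{theorem}\label{th:simulation}
Consider a Gated-GIN with $K$ layers whose node states, on some family of graphs, can be written with $w$ bits. On that family, a node-state network with $K$ layers and capacity $wK(K+1)/2$ computes the same node states.
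\end{theorem}
\begin{proof}
Let the state of $v$ at layer $k$ be $(h_v^1,\dots,h_v^k)$. Unrolling the edge update shows that $h_{uv}^{k-1}$ is a function of $a_{uv}$, $x_u$, $x_v$ and of the states of $u$ and $v$ at layer $k-1$. Hence $v$ can compute $h_v^k$ and append it to its state. The capacity is $\sum_{k\le K}kw$.
\end{proof}

Next, we show that Gated-GIN performs one lookup every five layers, by keeping the earlier values of the chain on the edges.

\begin{theorem}\label{th:construction}
There is one Gated-GIN of dimension 14, independent of $T$, $b$, $m$ and $\alpha$, with the following property. On every $G_f$, after $5T-1$ layers, a fixed coordinate of each target node equals its class. Up to that layer, all node and edge states consist of integers of $O(b)$ bits.
\end{theorem}
\begin{proof}
We first check that, for any MLPs $\Phi,\Theta,\Psi$, a Gated-GIN computes the recursion
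\begin{gather*}
\mu_v^k=\sum_{u\in\mathcal N(v)}\Theta(s_u^{k-1})\odot e_{uv}^{k-1},\\
s_v^k=\Phi(s_v^{k-1},\mu_v^k),\qquad e_{uv}^k=\Psi(e_{uv}^{k-1},s_u^{k-1},s_v^{k-1})
\end{gather*}
exactly. Let $h_v=[s_v,\Theta(s_v)]$ and $h_{uv}=[\mathbf0,e_{uv}]$. Set $\epsilon=1$ and all gate parameters to zero, so that every gate equals $1/2$. The argument of $\phi_V$ is then $[s_v^{k-1},\Theta(s_v^{k-1})+\mu_v^k]$. From it, an MLP recovers $h_v^{k-1}$ and $\mu_v^k$, computes the desired $h_v^k$, and returns $2h_v^k-h_v^{k-1}$. The gated average is $h_v^k$, as required. In the same way, $\phi_E$ returns $2h_{uv}^k-h_{uv}^{k-1}$.

Now let $s_v$ consist of the seven features and four registers $\kappa,p,y,y'$, and let $e_{uv}=(e_1,e_2,e_3)$. Registers and edge states start at zero. Put
\[
\Theta(s)=\big((\gamma-|\kappa-\tau|)_+,\ (\eta-|\kappa-\tau|)_+,\ y\big).
\]
The updates of a node and of an arc $(u,v)$, all performed simultaneously, are
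\begin{gather*}
\kappa\leftarrow\kappa+N,\qquad p\leftarrow\mu_1,\qquad y\leftarrow\mu_2,\qquad y'\leftarrow y+\mu_3,\\
e_1\leftarrow e_1+(y'_v-|\kappa_u-\tau'_u|)_+,\qquad e_2\leftarrow(1-|\beta_u-p_v|)_+,\qquad e_3\leftarrow\iota_v.
\end{gather*}
Since $N$ is a feature, these are fixed MLPs, and the dimension is $7+4+3=14$.

At layer $k$ we have $\kappa=kN$. For $0\le x\le N$, the number $(x-|\kappa-\tau|)_+$ is therefore $x$ if $\kappa=\tau$ and zero otherwise, and likewise for $\tau'$. Table and coefficient nodes have only target nodes as neighbors, so their registers $p,y,y'$ stay at zero.

Fix a lane $\lambda$ with chain $\ell$. By induction on $i$, the following happens at its two target nodes.
\begin{itemize}
\item At layer $5i-5$, only the coefficient nodes $(i,j)$ with $j<i$ have $\Theta_1\ne0$, and the arc from $(i,j)$ has $e_1=\ell_j$. Hence $p=A_i(\ell)$ at layer $5i-4$.
\item At layer $5i-3$, only table nodes of step $i$ can have $\Theta_2\neq0$. The arc from $(i,a,c)$ has $e_2=1$ if $a=A_i(\ell)$, and $e_2=0$ otherwise.
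\item At layer $5i-2$, we thus have $y=\ell_i$ at $v_{\lambda,\,i\bmod2}$ and $y=0$ at the other target node. Both have $y'=\ell_i$ at layer $5i-1$.
\item At layer $5i$, the value $\ell_i$ is added to $e_1$ on the arcs from the coefficient nodes $(i',i)$ with $i'>i$.
\end{itemize}
At the remaining layers $y$ and $y'$ vanish. So $0\le y'<q$ throughout, and $e_1$ changes at no other time. For $i=T$ the value read is $\ell_T\bmod2$, which is in $y'$ at layer $5T-1$. All entries of the states are integers between $0$ and $5TN$.
\end{proof}

The lower bound takes three lemmas. The first chooses the coefficients. Call $\alpha$ \emph{separating} if, whenever $\ell,\ell'\in\zr q^T$ first differ at position $j$ and $j<p\le T$, the equality $A_i(\ell)=A_i(\ell')$ holds for at most $(p-j)/4$ indices $i$ with $j<i\le p$.

\begin{lemma}\label{lem:code}
Separating coefficients exist.
\end{lemma}
\begin{proof}
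Draw the $\alpha_{ij}$ independently and uniformly from $[q^8]$. Fix $j$, the length $d=p-j$, and the differences $\ell_k-\ell'_k$ for $j\le k<p$, the first of which is nonzero. There are at most $(2q)^d$ choices of differences. For $j<i\le p$, conditioning on all coefficients but $\alpha_{ij}$ shows that $A_i(\ell)=A_i(\ell')$ has probability at most $q^{-8}$. These $d$ events are independent, so more than $d/4$ of them occur with probability at most $2^dq^{-2d}$. The total probability of failure is at most $T\sum_{d\ge1}(4/q)^d\le 8T/q<1$.
\end{proof}

From now on, $\alpha$ is fixed and separating, and $f$ is uniformly random. Alice holds the cells of the odd steps and Bob those of the even steps. We set
\[
H=T/2,\qquad \theta=2^{1/T^2},\qquad F=q^{1/20}.
\]
A \emph{short protocol} is an ordinary deterministic communication protocol, with unlimited memory, in which the players alternate for $H$ turns and each turn has a message of fixed length. The next lemma shows that we may regard every cell as either revealed or almost uniform. It is the partition of \cite{gpw}, and we include the proof because we need an exponential moment.

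\begin{lemma}\label{lem:dense}
Given a short protocol that sends $C$ bits, one can append a further message to each turn so that the following holds. Let $R_t$ be the set of inputs that have the same transcript as $f$ in the first $t$ turns. Then $R_t$ determines a set $J_t$ of cells such that:
\begin{enumerate}
\item[(a)] $\emptyset=J_0\subseteq\dots\subseteq J_H$, and the speaker of turn $t$ holds all of $J_t\setminus J_{t-1}$;
\item[(b)] the inputs in $R_t$ agree on $J_t$ and, conditioned on $R_t$, any $k$ distinct cells outside $J_t$ take any prescribed values with probability at most $(\theta/q)^k$;
\item[(c)] $\E\,\theta^{|J_H|/2}\le2^{C/2+H}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $R_t$ is the product of a set of inputs of Alice and a set of inputs of Bob. It is therefore enough to maintain (b) for each factor, and a turn changes only the factor of the speaker. Let $X$ be this factor after the original message of turn $t$.

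We split $X$ into parts $X_1,X_2,\dots$ by a fixed rule. Suppose that the remainder $X_{\ge s}=X\setminus(X_1\cup\dots\cup X_{s-1})$ is not empty. Consider the sets $I$ of cells of the speaker, disjoint from $J_{t-1}$, on which at least a fraction $(\theta/q)^{|I|}$ of $X_{\ge s}$ takes one common assignment. The empty set is among them. Let $I_s$ be a maximal one, and let $X_s$ consist of the members of $X_{\ge s}$ that take the corresponding assignment. The speaker announces the index $s$ of the part containing their input, and we put $J_t=J_{t-1}\cup I_s$. Then (a) holds. So does (b), since a violation would allow us to enlarge $I_s$.

For (c), consider the quantity $\psi=(\theta/q)^{|J|}/\Pr[R]$, where $R$ and $J$ are the current sets. Initially $\psi=1$. An original message of $c$ bits and conditional probability $\pi$ multiplies $\psi$ by $1/\pi$. In conditional expectation, it multiplies $\sqrt\psi$ by $\sum\sqrt\pi\le2^{c/2}$, where the sum is over the possible messages. Announcing $s$ multiplies $\psi$ by $(\theta/q)^{|I_s|}|X|/|X_s|\le|X|/|X_{\ge s}|$. In conditional expectation, it multiplies $\sqrt\psi$ by at most
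\[
\sum_s\frac{|X_s|}{|X|}\left(\frac{|X_{\ge s}|}{|X|}\right)^{-1/2}\le\int_0^1x^{-1/2}\,dx=2.
\]
Hence $\E\sqrt\psi\le2^{C/2+H}$ at the end. Finally, $\Pr[R_H]\le q^{-|J_H|}$ gives $\psi\ge\theta^{|J_H|}$.
\end{proof}

We call the sets $R_H$ the \emph{leaves} of the extended protocol. A lane is \emph{light} if at most $F$ of its cells are in $J_H$, and it is \emph{traced} if all the cells read by its chain are in $J_H$. Both properties depend only on the leaf, because inputs that agree on $J_H$ have the same chain until it first reads a cell outside $J_H$. The central lemma says that a light lane is traced only with a probability that is exponentially small in $Tb$.

\begin{lemma}\label{lem:trace}
For any short protocol, extended as in Lemma~\ref{lem:dense}, and any $U\subseteq[m]$,
\[
\Pr[\text{all lanes in $U$ are light and traced}\,]\le q^{-T|U|/16}.
\]
\end{lemma}
\begin{proof}
A \emph{schedule} gives each pair $(\lambda,i)\in U\times[T]$ two positive integers, $\turn(\lambda,i)\le H$ and $\rank(\lambda,i)\le F$. If $t=\turn(\lambda,i)$, list by increasing address the cells of lane $\lambda$ and step $i$ that belong to $J_t\setminus J_{t-1}$. The one in position $\rank(\lambda,i)$, if there is one, is the \emph{selected cell} of the pair.

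Fix a schedule. Suppose that all pairs whose turn is at most $t$ have a selected cell. For $\lambda\in U$, let $S_t(\lambda)$ be the set of sequences $\ell\in\zr q^T$ that satisfy
\[
A_i(\ell)=a\quad\text{and}\quad\ell_i=f(\lambda,i,a)
\]
for each selected cell $(\lambda,i,a)$ with $\turn(\lambda,i)\le t$. Let $E_t$ be the event that these selected cells exist and that no $S_t(\lambda)$ is empty. The events $E_t$ and the sets $S_t(\lambda)$ are determined by $R_t$, and they decrease with $t$.

On $E_t$, let $p_t(\lambda)$ be the length of the longest prefix common to all members of $S_t(\lambda)$. It is nondecreasing in $t$, with $p_0(\lambda)=0$, and $p_H(\lambda)=T$ on $E_H$. On $E_{t-1}$, define the set of pairs \emph{predicted} for turn $t$ as
\[
P_t=\{(\lambda,i):\turn(\lambda,i)=t\text{ and }i\le p_{t-1}(\lambda)\}.
\]

\emph{Predictions rarely come true.} Condition on a value of $R_{t-1}$ for which $E_{t-1}$ holds. This determines $P_t$. For $(\lambda,i)\in P_t$, all $\ell\in S_{t-1}(\lambda)$ have the same $A_i(\ell)$ and the same $\ell_i$. If $E_t$ holds, then $(\lambda,i,A_i(\ell))$ is the selected cell, so it lies outside $J_{t-1}$, and its value is $\ell_i$. These $|P_t|$ cells are distinct. If one of them is in $J_{t-1}$, then $E_t$ is impossible, and otherwise Lemma~\ref{lem:dense}(b) applies. In both cases $\Pr[E_t\mid R_{t-1}]\le(\theta/q)^{|P_t|}$. Conditioning successively on $R_{H-1},\dots,R_0$ yields
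\begin{equation}\label{eq:martingale}
\E\big[\mathbf 1_{E_H}\,(q/\theta)^{|P_1|+\dots+|P_H|}\big]\le1.
\end{equation}

\emph{Many predictions are needed.} Assume $E_H$, fix $\lambda\in U$, and omit it from the notation. Take a turn $t$ with $\Delta=p_t-p_{t-1}>0$, and put $j=p_{t-1}+1$. Some two members $\ell,\ell'$ of $S_{t-1}$ first differ at $j$. We sort the $\Delta$ steps $i=j,\dots,p_t$ into three groups.
\begin{itemize}
\item If $\turn(i)<t$, then $\ell_i=\ell'_i$ and $A_i(\ell)=A_i(\ell')$. In particular $i\ne j$. Since $\alpha$ is separating, there are at most $(\Delta-1)/4$ such steps.
\item If $\turn(i)=t$, then the selected cell belongs to the speaker of turn $t$, by Lemma~\ref{lem:dense}(a). These steps have the same parity, so there are at most $(\Delta+1)/2$ of them.
\item If $\turn(i)=t'>t$, then $i\le p_t\le p_{t'-1}$, so $(\lambda,i)\in P_{t'}$.
\end{itemize}
The last group thus has at least $(\Delta-1)/4$ members. The intervals of different turns are disjoint, there are at most $H$ of them, and their lengths add up to $T$. Each lane therefore has at least $(T-H)/4=T/8$ predicted pairs. By \eqref{eq:martingale}, $\Pr[E_H]\le(\theta/q)^{T|U|/8}$.

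If all lanes in $U$ are light and traced, some schedule selects the cells read by their chains, and $E_H$ holds for that schedule. There are at most $(HF)^{T|U|}$ schedules. The lemma follows from a union bound, because
\[
HF(\theta/q)^{1/8}\le TFq^{-1/8}\le q^{1/200+1/20-1/8}\le q^{-1/16}.\qedhere
\]
\end{proof}

We can now treat players who have any number of rounds but forget the past. A \emph{board protocol} has a fixed number of rounds and starts with an empty board. In each round, both players compute a string from their own input, the current board, the round number and a shared random string. The two strings then \emph{replace} the content of the board. Their lengths are fixed in advance for each round, and the \emph{cost} is the sum of the lengths over all rounds. At the end, the class of every lane is predicted from the random string and the whole sequence of boards. The \emph{accuracy} is the expected fraction of correct predictions.

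\begin{theorem}\label{th:lower}
Every board protocol of cost $C$ has accuracy at most
\[
\frac12+\frac6T+\frac{64\,C}{mT^2b}.
\]
\end{theorem}
\begin{proof}
By averaging, we may fix the random string. We may also assume $C\le mT^2b$, since otherwise the bound exceeds 1.

\emph{Reduction to short protocols.} Among the residue classes of rounds modulo $T/4$, choose one whose boards have the least total length $Z$, so that $Z\le4C/T$. Call its rounds \emph{checkpoints}. Cutting after each checkpoint divides the rounds into blocks of length at most $T/4$.

For each guess $\zeta\in\{0,1\}^Z$ of the boards at the checkpoints, let $\Pi_\zeta$ be the protocol that runs all blocks side by side. The first block starts from the empty board, and each of the others from the guessed board that precedes it. In turns $2s-1$ and $2s$, Alice and Bob send their strings for the $s$-th round of every block. This is a short protocol that sends $C$ bits, and we extend it by Lemma~\ref{lem:dense}.

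Call a leaf of $\Pi_\zeta$ \emph{valid} if the boards computed for the checkpoints equal $\zeta$. By induction on the blocks, an input reaches a valid leaf for exactly one $\zeta$, namely the correct guess, and the transcript then contains all the true boards. So the valid leaves of all the $\Pi_\zeta$ partition the inputs, and the predictions are constant on each of them. Moreover, every nonnegative function $Y$ of the leaves satisfies
\begin{equation}\label{eq:transfer}
\E\,Y(\text{valid leaf of }f)\le\sum_\zeta\E\,Y(\text{leaf of $f$ in }\Pi_\zeta).
\end{equation}
Let $J$ be the set $J_H$ of the valid leaf of $f$. We classify the lanes with respect to this leaf.

\emph{Lanes that are not light.} By \eqref{eq:transfer} and Lemma~\ref{lem:dense}(c), $\E\,\theta^{|J|/2}\le2^{Z+C/2+H}$. Jensen's inequality gives
\[
\E|J|\le T^2(2Z+C+T)\le4mT^4b.
\]
We have $q^{1/40}\ge T^5$, and also $q^{1/40}\ge b$ because $b\ge400$. Thus $F\ge T^5b$, and the expected fraction of lanes that are not light is at most $\E|J|/(mF)\le4/T$.

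\emph{Lanes that are light and traced.} For a leaf, let $B$ be the set of these lanes. In each $\Pi_\zeta$, Lemma~\ref{lem:trace} gives
\[
\E\,(1+q^{T/16})^{|B|}=\sum_{U\subseteq[m]}q^{T|U|/16}\Pr[U\subseteq B]\le2^m.
\]
For the valid leaf, \eqref{eq:transfer} and Jensen's inequality imply $(Tb/16)\,\E|B|\le Z+m$. The expected fraction of these lanes is therefore at most $64C/(mT^2b)+1/T$.

\emph{Lanes that are light and not traced.} Fix a valid leaf $R$ and such a lane $\lambda$. First let $f'$ be uniform among all inputs that agree with $R$ on $J$. The chain of $f'$ reads a cell outside $J$ at some step. Whenever this happens at step $i$, the value $\ell_i$ is uniform given $\ell_1,\dots,\ell_{i-1}$. If $i<T$, the next address is then uniform over $q$ distinct values, because $\alpha_{i+1,i}\ne0$. So the probability that step $i$ reads outside $J$ and step $i+1$ reads inside $J$ is at most $1/q$ times the number of cells of $J$ with lane $\lambda$ and step $i+1$. Summing over $i$, step $T$ reads outside $J$ except with probability at most $F/q$. When it does, $\ell_T\bmod2$ is unbiased. Hence each class has probability at most $1/2+F/q$ under $f'$.

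The event that the chain equals a given sequence prescribes the values of $T$ cells. By Lemma~\ref{lem:dense}(b), its probability conditioned on $R$ is at most $\theta^T$ times its probability under $f'$. Since the prediction is constant on $R$, it is correct with conditional probability at most
\[
\theta^T\left(\frac12+\frac Fq\right)\le\left(1+\frac1T\right)\left(\frac12+\frac Fq\right)\le\frac12+\frac1T.
\]
Adding the three contributions proves the theorem.
\end{proof}

The separation between the two classes of networks follows.

\begin{corollary}\label{cor:main}
There is a constant $c$ such that, for all $K\ge360$ and $n\ge K^c$, some node classification task on a distribution of $n$-node graphs without edge attributes has the following properties.
\begin{enumerate}
\item[(i)] The Gated-GIN of Theorem~\ref{th:construction} classifies every target node correctly, with at most $K$ layers and $O(\log n)$ bits per state.
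\item[(ii)] Every node-state network that classifies an expected fraction of at least $2/3$ of the target nodes correctly has capacity $\Omega(K^2\log n)$.
\end{enumerate}
Conversely, capacity $O(K^2\log n)$ suffices for every task that a Gated-GIN solves with $K$ layers and $O(\log n)$ bits per state.
\end{corollary}
\begin{proof}
Take $c=2400$, $T=4\lfloor K/20\rfloor$, $b=\lfloor(\log n)/11\rfloor$ and $m=\lceil n/4\rceil$. Then $T\ge72$ and $b\ge200\log T$. The graph $G_f$ has at most $2m+2T^2q^{10}\le n$ nodes, and we add isolated nodes to reach $n$. Part (i) is Theorem~\ref{th:construction}, and the converse is Theorem~\ref{th:simulation}.

For (ii), take a node-state network of capacity $W$. Alice knows the edges incident to the nodes $v_{\lambda,1}$ and to the table nodes of odd steps. Bob knows the edges incident to every other node, and both know all the features. They can therefore simulate one layer per round, keeping the states of all nodes on the board. The cost is $nW\le4mW$. We apply Theorem~\ref{th:lower} to the predictions at the nodes $v_{\lambda,0}$ and to those at the nodes $v_{\lambda,1}$, and take the average:
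\[
\frac23\le\frac12+\frac1{12}+\frac{256\,W}{T^2b}.
\]
Hence $W\ge T^2b/3072$.
\end{proof}

The corollary is asymptotic, and we have not tried to reduce its constants. It compares the sizes of individual states, and it does not say that Gated-GIN uses less memory in total. Large degrees are necessary for it: if all degrees are at most $D$, a node can store the states of its incoming arcs, so edge states save at most a factor $D+1$.

\subsection{On memory in communication and streaming}

Theorem~\ref{th:lower} is informative even for a single lane. Take $m=1$ and $b=\lceil200\log T\rceil$. The class is then a Boolean function of $T^{O(1)}$ bits, computable in polynomial time given $\alpha$. Its communication complexity is $O(T\log T)$ under every division of the cells between two players, since the owner of the next cell to be read can announce its value. With polylogarithmic memory, nearly the square of this amount is needed.

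\begin{corollary}\label{cor:stream}
Let $T\ge72$ and $M\geq1$, and consider computing this function with error probability at most $1/3$.
\begin{enumerate}
\item[(i)] Suppose that Alice and Bob exchange one bit at a time and that each keeps $M$ bits between exchanges, with free access to their own input, a clock and shared randomness. Then they exchange $\Omega(T^2\log T/M)$ bits in the worst case.
\item[(ii)] A streaming algorithm with $M$ bits of memory, which receives the cells of the odd steps before those of the even steps, needs $\Omega(T^2\log T/M)$ passes.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), the board holds both memories and the bit being sent. In (ii), it holds the memory of the algorithm, and the players take turns to process their halves of the stream. Each exchange or pass costs $O(M)$, and so does writing the answer. By Theorem~\ref{th:lower}, the total cost is at least $T^2b/768$.
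\end{proof}

To the best of our knowledge, no earlier result shows that a polynomial-time Boolean function needs polynomially more communication when the players are limited to a superlogarithmic amount of memory.

\section{Conclusions}

Edge states that are updated from their endpoints can reduce the capacity needed for a task by a factor proportional to the depth, and by no more. Gated-GIN attains this factor with constant dimension and shared weights, on graphs that have no edge attributes. Its advantage therefore comes from the history kept on the edges, and it survives when the competing network is given identifiers, randomness, stronger aggregation or global attention. Two questions remain open. The first is how large $K$ can be as a function of $n$. The second is whether node-state networks of logarithmic width need more than quadratic depth for chained lookups, which our bound on capacity does not decide.

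\end{document}
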